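\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}

\title{\textbf{A Simple Proof of the Tight Lower Bound\\ for Uniformly Stable Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uniform stability is a standard tool for showing that a learning algorithm generalizes. At constant confidence, a $\gamma$-stable algorithm with an $L$-bounded loss has generalization error $\mathcal{O}(\gamma+\frac{L}{\sqrt n})$ on $n$ samples, and \citet{liu2020} showed that this order can be attained. We give a simpler, self-contained proof of their theorem, with better constants. The hard case is a scalar problem on $2n$ points, where the algorithm predicts $\gamma/2$ at the points it has seen and $0$ elsewhere. For every training set, its generalization error is at least $\gamma/4$ plus a scaled sum of random signs. That sum is handled by computing the expectation of one cosine.
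\end{abstract}

\section{Introduction}

A learning algorithm is often evaluated on the data it was trained on, and learning theory asks how optimistic this evaluation can be. Algorithmic stability answers in terms of the influence that one training example has on the output. This paper concerns the limit of that answer for uniform stability, the notion due to \citet{bousquet2002}.

The setting is as follows. A training set $\Scal=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d.\ from a distribution $P$ on $\Zcal\subset\Xcal\times\Ycal$, and an algorithm $\Acal$ turns it into a predictor $\Acal_\Scal:\Xcal\to\Ycal$. A loss $\ell$ on $\Ycal\times\Ycal$ is \emph{$L$-bounded} if its values lie in $[0,L]$. The population and empirical risks are
\[
\rpop(\Acal_\Scal)=\E_{(x,y)\sim P}\big[\ell(\Acal_\Scal(x),y)\big],
\qquad
\remp(\Acal_\Scal)=\frac1n\sum_{j=1}^n\ell(\Acal_\Scal(x_j),y_j),
\]
and $\rpop(\Acal_\Scal)-\remp(\Acal_\Scal)$ is the \emph{generalization error}. We call $\Acal$ (uniformly) \emph{$\gamma$-stable} if
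\begin{equation}\label{eq:stable}
|\ell(\Acal_\Scal(x),y)-\ell(\Acal_{\Scal'}(x),y)|\le\gamma
\end{equation}
for all $\Scal,\Scal'\in(\Xcal\times\Ycal)^n$ that differ in one example and all $(x,y)\in\Xcal\times\Ycal$.

For all $0<\gamma\le L$ and $n\ge1$, \citet[Theorem 3.1]{liu2020} construct a problem with an $L$-bounded loss on which a $\gamma$-stable algorithm has generalization error at least $\frac\gamma4+\frac{L}{32\sqrt n}$ with probability at least $\frac3{64}$. We reprove this in a slightly stronger form.

\begin{thm}[informal]
On a domain of $2n$ points with the absolute loss, a $\gamma$-stable algorithm that only records which points it has seen has generalization error at least $\frac\gamma4+\frac{L}{8\sqrt n}$ with probability at least $\frac1{16}$.
\end{thm}

The algorithm of Liu and Lu is a coordinatewise majority vote over signed basis vectors of two lengths in dimension $4n^2$. They evaluate its empirical risk on the event that no coordinate is sampled twice, and they need a second event on which short vectors outnumber long ones. The second event is handled by a fourth-moment computation and the Paley--Zygmund inequality. The first is handled by a birthday estimate conditional on the second.

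Our main simplification is that the $\gamma$ term needs no probability. A training set contains all of its own points and at most half of a domain of size $2n$, whether or not points repeat. This observation replaces the vectors, the vote, the no-collision event and the conditioning. One event remains, and for it we use a cosine in place of moments and Paley--Zygmund, because its expectation factors over the samples.

\subsection{Review of upper and lower bounds}

The known upper bounds at confidence $1-\delta$ consist of a sampling term $L\sqrt{\log(1/\delta)/n}$ and a stability term. In \citet{bousquet2002} the stability term has order $\gamma\sqrt{n\log(1/\delta)}$. It was brought down to $\gamma\log n\log(n/\delta)$ by \citet{feldman2018,feldman2019}, to $\gamma\log n\log(1/\delta)$ by \citet{bousquet2020}, and to $\gamma\log(1/\delta)$ by \citet{nguyen2026a}. At constant confidence, the lower bound is therefore tight up to a constant factor.

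As for lower bounds, \citet{feldman2018} remark in their introduction that, for $L=1$, the expected absolute error can be of order $\gamma+1/\sqrt n$. \citet{bousquet2020} prove a lower bound for their abstract moment inequality. The theorem of \citet{liu2020} concerns an actual algorithm with bounded loss, and leaves the dependence on $\delta$ open. That question is treated by \citet{dewasurendra2026} and by \citet{nguyen2026b}: at probability scale $e^{-p}$, the worst-case error has order $\min\{L,\gamma p+L\sqrt{p/n}\}$. For constant $p$ this recovers the order of the Liu--Lu bound. These two papers solve a harder problem, which we do not address. We quote only their conclusions, and our step-by-step comparison is with Liu and Lu.

\subsection{Other related works}

The ingredients of our proof are familiar, and our contribution is to combine them. From \citet{liu2020} we keep the idea of using labels of two sizes, so that a Rademacher sum produces the $L/\sqrt n$ term. Our algorithm is a scaled-down version of the memorizing rule that serves as the textbook example of overfitting. A domain of $2n$ points is the usual device in the no-free-lunch theorem. For both, see \citet[Sections 2.2 and 5.1]{shalev2014}. Comparing tail probabilities with the characteristic function is also classical, for instance in the proof of L\'evy's continuity theorem \citep[Section 3.3]{durrett2019}. None of the cited results is used in the proofs below.

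\section{Preliminaries}

We need one fact from probability. Liu and Lu obtain it by moments with the constant $3/32$. The constant $1/16$ is enough for us and has a shorter proof.

\begin{lem}[anti-concentration of random signs]\label{lem:signs}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and uniform on $\{-1,1\}$, and let $W=\frac{1}{\sqrt n}\sum_{j=1}^n\varepsilon_j$. Then $\P(W>\frac12)\ge\frac1{16}$.
\end{lem}

\begin{proof}
For $0\le t\le1$ we have $\ln\cos t=-\int_0^t\tan s\,ds\le-t^2/2$. By independence,
\[
\E\cos W={\rm Re}\prod_{j=1}^n\E\,e^{\mathrm{i}\varepsilon_j/\sqrt n}=\Big(\cos\frac1{\sqrt n}\Big)^n\le e^{-1/2}<\frac58 .
\]
Also $\cos W\ge1-W^2/2\ge\frac78$ when $|W|\le\frac12$, and $\cos W\ge-1$ always. Since $W$ is symmetric,
\[
\E\cos W\ge\frac78-2\,\P\Big(|W|>\frac12\Big)=\frac78-4\,\P\Big(W>\frac12\Big).
\]
The two displays give $4\,\P(W>\frac12)\ge\frac14$.
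\end{proof}

\section{Main Result}

The following theorem contains Theorem 3.1 of \citet{liu2020}: the range of parameters is the same, while $\frac18>\frac1{32}$ and $\frac1{16}>\frac3{64}$.

\begin{thm}[lower bound]\label{thm:main}
Let $0<\gamma\le L$ and let $n\ge1$ be an integer. There are a domain $\Xcal\times\Ycal$, a distribution $P$ on a finite set $\Zcal\subset\Xcal\times\Ycal$, an $L$-bounded loss $\ell$ and a deterministic $\gamma$-stable algorithm $\Acal$ such that, with probability at least $1/16$ over $\Scal\sim P^n$,
\[
\rpop(\Acal_\Scal)-\remp(\Acal_\Scal)\ge\frac\gamma4+\frac{L}{8\sqrt n}.
\]
\end{thm}

\begin{proof}
The algorithm will save $\gamma/2$ of loss at each point it has seen. It gets this saving on the whole training set but on at most half of the population, which gives the first term. The second term comes from a chance surplus of small labels in the training set.

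Take $\Xcal=\{\pm1,\dots,\pm n\}$, $\Ycal=[0,L]$ and the $L$-bounded loss $\ell(\hat y,y)=|\hat y-y|$. Under $P$, the point $x$ is uniform on $\Xcal$ and its label is
\[
y=\frac{3L}4-\frac L4\,\sign(x)\in\Big\{\frac L2,\,L\Big\}.
\]
Let $\Zcal$ be the set of these $2n$ pairs. The algorithm is
\[
\Acal_\Scal(x)=\frac\gamma2\cdot\one\big[x\in\{x_1,\dots,x_n\}\big].
\]
Any two of its predictions differ by at most $\gamma/2$, so \eqref{eq:stable} holds by the triangle inequality. On $\Zcal$ we have $\Acal_\Scal(x)\le\gamma/2\le L/2\le y$, so the loss there equals $y-\Acal_\Scal(x)$.

\medskip
\noindent\textbf{Part 1: lower bound $\rpop(\Acal_\Scal)$}

The mean label is $3L/4$, and at most $n$ of the $2n$ points have been seen. Hence
\begin{equation}\label{eq:pop}
\rpop(\Acal_\Scal)\ge\frac{3L}4-\frac\gamma4 .
\end{equation}

\noindent\textbf{Part 2: compute $\remp(\Acal_\Scal)$}

The prediction at every training point is $\gamma/2$. Writing $W=\frac1{\sqrt n}\sum_{j=1}^n\sign(x_j)$, we get
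\begin{equation}\label{eq:emp}
\remp(\Acal_\Scal)=\frac1n\sum_{j=1}^ny_j-\frac\gamma2=\frac{3L}4-\frac{L}{4\sqrt n}\,W-\frac\gamma2 .
\end{equation}

Subtracting \eqref{eq:emp} from \eqref{eq:pop} shows that, for every $\Scal\in\Zcal^n$,
\begin{equation}\label{eq:gap}
\rpop(\Acal_\Scal)-\remp(\Acal_\Scal)\ge\frac\gamma4+\frac{L}{4\sqrt n}\,W .
\end{equation}
The signs of $x_1,\dots,x_n$ are independent and uniform, so by Lemma~\ref{lem:signs} we have $W>\frac12$ with probability at least $1/16$.
\end{proof}

\begin{rem}
Some anti-concentration is unavoidable, because the Liu--Lu theorem itself implies a statement of that kind. Given a $\gamma$-stable algorithm, fix a training set $\Scal_0$ and put $f(x,y)=\ell(\Acal_{\Scal_0}(x),y)$. Replacing examples one at a time shows that the generalization error is within $2n\gamma$ of $\E f-\frac1n\sum_jf(x_j,y_j)$. For $\gamma=L/(128n^{3/2})$, their theorem thus yields $n$ i.i.d.\ variables in $[0,L]$ whose average lies at least $L/(64\sqrt n)$ below its mean with probability at least $3/64$.
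\end{rem}

Like the original hard case, ours has a uniform distribution of finite support, noiseless labels, the $\ell_1$ loss, and a deterministic algorithm that ignores the order of the examples. The support has $2n$ points instead of $8n^2$, and the labels are scalars. Memorization contributes at most $\gamma/2$ to the error, so this example does not exhibit the $\gamma\log(1/\delta)$ term that appears at small failure probabilities.

\section{Conclusion}

The $\Omega(\gamma+\frac L{\sqrt n})$ lower bound of \citet{liu2020} is already attained by memorization on $2n$ points. Its proof reduces to the counting inequality \eqref{eq:gap}, which holds for every training set, and one estimate for a sum of random signs.

\end{document}
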